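# Total Variation Projection: Short Proofs of the First Order Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article gives short, self-contained proofs of the convergence rates stated by Fadili and Peyré for two dual algorithms that project a discrete image on a total variation ball. For every initialization and every step size in $(0,1/4)$, the squared error on the image is $O(1/k)$ for the forward-backward scheme and $O(1/k^2)$ for the multi-step scheme. The first rate comes from one equation for the error. Squaring this equation shows that an energy is summable, and pairing it with the increment shows that the energy decreases. For the second rate, the convexity of the $\ell^1$ ball replaces Nesterov's estimate functions.**

***Index Terms*—Total variation, projection, duality, forward-backward splitting, Nesterov scheme, convergence rate.**

## I. Introduction

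Total variation has served as a measure of image regularity since the work of Rudin, Osher and Fatemi [1]. Given a discrete image $f_0$ and a radius $\tau>0$, the associated projection problem is to find

$$f^\star=\operatorname*{argmin}_{\|f\|_{\rm TV}\le\tau}\|f-f_0\|. \tag{1}$$

Fadili and Peyré [2] solve (1) through an unconstrained dual problem, in the spirit of Chambolle's denoising algorithm [3]. The smooth part of this dual problem has an $L$-Lipschitz gradient, with $L=8$.

**Rates for TV projection.** The main results of [2] bound the squared error on the image for every step size $0<\mu<2/L$. The bound is $O(1/k)$ for forward-backward splitting [2, Theorem 1], and $O(1/k^2)$ for a weighted sum of the multi-step iterates [2, Theorem 2]. The proofs given there import estimates of Nesterov [4] and pass through the primal objective. Beck and Teboulle [5] take a shorter route. They bound the squared primal error by the gap in the dual objective, so that it remains to prove a rate for this gap.

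**Proofs for the one-step scheme.** The textbook argument [6] covers $\mu\le1/L$. Its one-step inequality carries a remainder $(\mu L-1)\|u^{(k+1)}-u^{(k)}\|^2$, which has the wrong sign for longer steps. Davis and Yin [7, Theorem 3] reach all $\mu<2/L$, with the rate $o(1/k)$, by summing the squared increments separately through the theory of averaged operators. Bredies and Lorenz [8, Proposition 2] cover the same range by bounding the iterates, then deriving and solving a quadratic recursion for the gap. Condat and Richtárik [9] obtain the exact worst-case constant for $\mu\le3/(2L)$ from a sum-of-squares identity for Moreau envelopes.

Section IV-B treats the whole range without a remainder or a nonlinear recursion. The gap is a sum of two nonnegative parts, and the remainder is the price of estimating both parts at the same iterate. We estimate one part at iterate $k$ and the other at iterate $k+1$. This only requires expanding a square, and the shift of index disappears in the sum over $k$.

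**Proofs for the multi-step scheme.** Nesterov [4] analyzes his scheme by maintaining two inequalities for a sequence of estimate functions. Potential-function proofs for related accelerated methods are presented in [10], [11]. Section IV-C keeps Nesterov's inequality for the gradient step. It replaces the estimate functions by the fact that a convex combination of two points of the $\ell^1$ ball stays in the ball.

The rates are thus known, and our contribution is their derivation. None of the results just cited is used in the proofs. Section V shows that the one-step argument also gives [2, Theorem 3] on inverse problems.

## II. Notation and an Optimality Condition

An image with $N=n\times n$ pixels is an element of $\mathbb R^N$, and a vector field is an element of $\mathcal U=\mathbb R^N\times\mathbb R^N$. Both spaces carry the Euclidean inner product and norm. We write $|u[i,j]|$ for the Euclidean length of a field at a pixel. The sum of these lengths is $\|u\|_1$ and their maximum is $\|u\|_\infty$. Set

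$$\sigma(u)=\tau\|u\|_\infty,\qquad B=\{p\in\mathcal U:\|p\|_1\le\tau\}.$$

Then

$$p\in B\iff\langle p,w\rangle\le\sigma(w)\quad\text{for all }w\in\mathcal U. \tag{2}$$

The forward implication is Hölder's inequality. For the converse, take $w[i,j]=p[i,j]/|p[i,j]|$ on the support of $p$, and zero elsewhere.

We write $p\in\partial\sigma(u)$ to mean that $p\in B$ and $\langle p,u\rangle=\sigma(u)$. The following optimality condition is classical.

**Lemma 1.** *Let $F:\mathcal U\to\mathbb R$ be differentiable with gradient $F'$, and let $t>0$. If $u$ minimizes $F+t\sigma$, then $-F'(u)/t\in\partial\sigma(u)$.*

*Proof:* For $\varepsilon>0$ and $w\in\mathcal U$, minimality and the triangle inequality give $F(u+\varepsilon w)-F(u)+\varepsilon t\sigma(w)\ge0$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ shows that $-F'(u)/t\in B$, by (2). The function $r\mapsto F(ru)+rt\sigma(u)$ on $(0,\infty)$ is minimal at $r=1$, so $\langle F'(u),u\rangle+t\sigma(u)=0$. ∎

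## III. Dual Formulation

### A. Discrete Total Variation

Let $\nabla:\mathbb R^N\to\mathcal U$ be the forward difference gradient, where differences that leave the grid are set to zero. Put $\|f\|_{\rm TV}=\|\nabla f\|_1$ and $\operatorname{div}=-\nabla^*$. Each pixel occurs in at most four differences, and $(a-b)^2\le2a^2+2b^2$. Hence, as in [3], the operator norms satisfy

$$\|\nabla\|^2=\|\nabla^*\|^2\le8. \tag{3}$$

### B. The Projection and Its Multiplier

The next proposition is the duality relation of [2], in the form that we need.

**Proposition 1.** *Let $h(u)=\sigma(u)+\langle\nabla f^\star,u\rangle$. There is $u^\star\in\mathcal U$ such that*

$$f^\star=f_0-\operatorname{div}u^\star,\qquad h(u^\star)=0,\qquad h\ge0\ \text{ on }\mathcal U. \tag{4}$$

*Proof:* The function $\frac12\|f_0+\nabla^*u\|^2+\sigma(u)$ is continuous and coercive, so it has a minimizer $u^\star$. Put $g=f_0+\nabla^*u^\star$. Lemma 1 gives $-\nabla g\in\partial\sigma(u^\star)$. Thus $g$ is feasible in (1), and by (2) every feasible $f$ satisfies

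$$\langle g-f_0,f-g\rangle=\langle u^\star,\nabla f\rangle+\sigma(u^\star)\ge0.$$

It follows that $\|f-f_0\|^2\ge\|g-f_0\|^2+\|f-g\|^2$, so $g=f^\star$. The two assertions on $h$ restate $-\nabla f^\star\in\partial\sigma(u^\star)$. ∎

If $p\in\partial\sigma(u)$, then by (2) the shifted field $q=p+\nabla f^\star$ satisfies

$$\langle q,u\rangle=h(u),\qquad\langle q,w\rangle\le h(w)\quad\text{for all }w\in\mathcal U. \tag{5}$$

## IV. First-Order Schemes and Their Rates

Each scheme produces fields $u^{(k)}$ and images $f^{(k)}=f_0-\operatorname{div}u^{(k)}$. Fix $u^\star$ as in Proposition 1, and set

$$e_k=u^{(k)}-u^\star,\qquad x_k=f^{(k)}-f^\star=\nabla^*e_k,\qquad h_k=h(u^{(k)}),\qquad R=\|e_0\|.$$

Both proofs bound the energy

$$E_k=\|x_k\|^2+2h_k\ \ge\ \|f^{(k)}-f^\star\|^2.$$

**Remark 1.** The quantity $E_k/2$ is the dual gap, and its two parts are the Taylor distance and the Bregman-like distance of [8, Lemma 2]. Moving a linear term from one summand of an objective to the other, as in the definition of $h$, is a familiar normalization; see for instance [12].

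### A. The Proximity Operator

For $t\ge0$, let $\operatorname{prox}_{t\sigma}(z)$ be the minimizer of $v\mapsto\frac12\|v-z\|^2+t\sigma(v)$. The following is a form of Moreau's decomposition [13]. Its last assertion is needed only for the multi-step scheme.

**Proposition 2.** *Let $t>0$ and $v=\operatorname{prox}_{t\sigma}(z)$. Then $v=z-tp$ with $p\in\partial\sigma(v)$. Moreover, $\|v\|\le\|z-tb\|$ for every $b\in B$.*

*Proof:* The first assertion follows from Lemma 1. By (2), $\|v\|^2=\langle v,z\rangle-t\sigma(v)\le\langle v,z-tb\rangle$, and the Cauchy–Schwarz inequality gives the second. ∎

### B. Forward-Backward Scheme

> **Algorithm 1: One-step projection [2].**
>
> **Initialization:** any $u^{(0)}\in\mathcal U$.
>
> **Main iteration:** $u^{(k+1)}=\operatorname{prox}_{\mu\sigma}\big(u^{(k)}-\mu\nabla f^{(k)}\big)$.

*1) Convergence analysis:* The next theorem contains [2, Theorem 1].

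**Theorem 1.** *Let $0<\mu<1/4$ and $c=\mu\min(1,2-8\mu)$. For every $u^{(0)}\in\mathcal U$, Algorithm 1 satisfies*

$$\|f^{(k)}-f^\star\|^2\le\frac{R^2}{ck}\qquad(k\ge1).$$

*Moreover, $\|f^{(k)}-f^\star\|^2=o(1/k)$.*

*Proof:* By Proposition 2, $u^{(k+1)}+\mu p=u^{(k)}-\mu\nabla f^{(k)}$ with $p\in\partial\sigma(u^{(k+1)})$. In terms of $q=p+\nabla f^\star$, this reads

$$e_{k+1}+\mu q=e_k-\mu\nabla x_k. \tag{6}$$

*The energy is summable.* Take squared norms in (6). On the left, $\langle q,e_{k+1}\rangle\ge h_{k+1}$ by (4) and (5). On the right, $\langle e_k,\nabla x_k\rangle=\|x_k\|^2$ and $\|\nabla x_k\|^2\le8\|x_k\|^2$. Therefore

$$\|e_{k+1}\|^2+2\mu h_{k+1}\le\|e_k\|^2-\mu(2-8\mu)\|x_k\|^2. \tag{7}$$

Summing over $k\ge0$ gives $c\sum_{k\ge1}E_k\le R^2$.

*The energy decreases.* Let $d=e_{k+1}-e_k$, which equals $-\mu(\nabla x_k+q)$ by (6). We have $x_{k+1}=x_k+\nabla^*d$, and $h_{k+1}-h_k\le\langle q,d\rangle$ by (5). Therefore

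$$E_{k+1}-E_k\le2\langle\nabla x_k+q,d\rangle+\|\nabla^*d\|^2\le\Big(8-\frac2\mu\Big)\|d\|^2\le0. \tag{8}$$

Consequently $kE_k\le E_1+\dots+E_k\le R^2/c$, and also $kE_k\le2\sum_{i>k/2}E_i\to0$. ∎

**Remark 2.**

- Without the term $h_{k+1}$, (7) is the classical estimate behind the convergence of the primal iterates; compare [14]. That term is the one retained in the analysis of the proximal point method [15]. Keeping both terms makes the whole gap summable at once.
- Inequality (8) is the usual descent property. The last line of the proof is the standard argument for monotone summable sequences, as used in [7, Lemma 3].
- For $\mu\le1/8$, the bound $R^2/(\mu k)$ equals the one obtained from [5], [6]. The longer analysis of [9] gives a smaller constant for $\mu\le3/16$.

### C. Multi-Step Scheme

> **Algorithm 2: Multi-step projection [2], [4].**
>
> **Initialization:** any $u^{(0)}\in\mathcal U$, with $A_0=0$ and $\xi^{(0)}=0$.
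>
> **Main iteration:**
>
> 1) $v^{(k)}=\operatorname{prox}_{A_k\sigma}(u^{(0)}-\xi^{(k)})$.
> 2) $a_k=\big(\mu+\sqrt{\mu^2+4\mu A_k}\big)/2$ and $A_{k+1}=A_k+a_k$.
> 3) $\omega^{(k)}=(A_ku^{(k)}+a_kv^{(k)})/A_{k+1}$.
> 4) $u^{(k+1)}=\operatorname{prox}_{\mu\sigma/2}\big(\omega^{(k)}-\frac\mu2\nabla(f_0-\operatorname{div}\omega^{(k)})\big)$.
> 5) $\xi^{(k+1)}=\xi^{(k)}+a_k\nabla f^{(k+1)}$.

*1) Convergence analysis:* The statement of [2, Theorem 2] concerns

$$\bar f^{(k)}=\frac1{A_k}\sum_{i=0}^ka_if^{(i)}.$$

These weights sum to $A_{k+1}/A_k$ rather than to one. We keep the definition as it stands, which explains the term $\|f^\star\|$ below, and we also bound the last iterate.

**Theorem 2.** *Let $0<\mu\le1/4$. For every $u^{(0)}\in\mathcal U$ and every $k\ge1$, Algorithm 2 satisfies*

$$\|f^{(k)}-f^\star\|^2\le\frac{4R^2}{\mu k^2},\qquad\|\bar f^{(k)}-f^\star\|^2\le\frac{64}{k^2}\Big(\|f^\star\|+\frac{4R}{\sqrt\mu}\Big)^2.$$

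*Proof:* By Proposition 2,

$$v^{(k)}=u^{(0)}-\xi^{(k)}-A_kb_k\quad\text{with }b_k\in B, \tag{9}$$

where we take $b_0=0$. Fix $k\ge0$, and let $p\in\partial\sigma(u^{(k+1)})$ be the field that Proposition 2 associates with step 4. Set

$$q=p+\nabla f^\star,\qquad s=\nabla f^{(k+1)}+p=\nabla x_{k+1}+q.$$

*First proximal step.* By (9), $v^{(k)}-a_ks=u^{(0)}-\xi^{(k+1)}-(A_kb_k+a_kp)$. Since $B$ is convex, $A_kb_k+a_kp\in A_{k+1}B$. Proposition 2 then gives

$$\|v^{(k+1)}\|\le\|v^{(k)}-a_ks\|. \tag{10}$$

*Second proximal step.* Put $\delta=\omega^{(k)}-u^{(k+1)}$. Step 4 reads $\delta=\frac\mu2(s+\nabla\nabla^*\delta)$, that is, $\frac\mu2s=M\delta$ with $M=I-\frac\mu2\nabla\nabla^*$. By (3), the symmetric operator $M$ has its spectrum in $[0,1]$. Thus $\|M\delta\|^2\le\langle M\delta,\delta\rangle$, which means

$$\mu\|s\|^2\le2\langle s,\delta\rangle. \tag{11}$$

*Telescoping.* Define

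$$w=a_kv^{(k)}-A_{k+1}\delta=A_{k+1}u^{(k+1)}-A_ku^{(k)},$$

where the second equality is step 3. Step 2 gives $a_k^2=\mu A_{k+1}$, so (10) and (11) imply

$$\|v^{(k+1)}\|^2\le\|v^{(k)}\|^2-2\langle s,w\rangle.$$

We bound the two parts of $\langle s,w\rangle$. By (5), $\langle q,w\rangle\ge A_{k+1}h_{k+1}-A_kh_k$. Next, $w=A_{k+1}e_{k+1}-A_ke_k+a_ku^\star$. Using $2\langle x_{k+1},x_k\rangle\le\|x_{k+1}\|^2+\|x_k\|^2$ and $A_k\le A_{k+1}$, we get

$$2\langle\nabla x_{k+1},w\rangle\ge A_{k+1}\|x_{k+1}\|^2-A_k\|x_k\|^2+2a_k\langle\nabla x_{k+1},u^\star\rangle.$$

Together these give

$$\|v^{(k+1)}\|^2+A_{k+1}E_{k+1}+2a_k\langle\nabla x_{k+1},u^\star\rangle\le\|v^{(k)}\|^2+A_kE_k. \tag{12}$$

By (9),

$$\sum_{i<k}a_i\nabla x_{i+1}=\xi^{(k)}-A_k\nabla f^\star=u^{(0)}-v^{(k)}-A_k(b_k+\nabla f^\star).$$

Also $\langle b_k+\nabla f^\star,u^\star\rangle\le h(u^\star)=0$ by (2). Since $v^{(0)}=u^{(0)}$, summing (12) yields

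$$\|v^{(k)}\|^2+A_kE_k+2\langle u^{(0)}-v^{(k)},u^\star\rangle\le\|u^{(0)}\|^2,$$

or equivalently

$$\|v^{(k)}-u^\star\|^2+A_kE_k\le R^2. \tag{13}$$

*The weights.* We have

$$\sqrt{A_{k+1}}-\sqrt{A_k}=\frac{\sqrt{\mu A_{k+1}}}{\sqrt{A_{k+1}}+\sqrt{A_k}}\in\Big[\frac{\sqrt\mu}2,\sqrt\mu\Big].$$

Hence $A_k\ge\mu k^2/4$ and $a_k\le\mu(k+1)$, and (13) proves the first bound of the theorem. It follows that $a_i\|x_i\|\le4\sqrt\mu R$ for $i\ge1$. The same holds for $i=0$, since $a_0=\mu$ and $\|x_0\|\le\sqrt8R$. Finally,

$$A_k\|\bar f^{(k)}-f^\star\|=\Big\|a_kf^\star+\sum_{i=0}^ka_ix_i\Big\|\le(k+1)\big(\mu\|f^\star\|+4\sqrt\mu R\big).$$

Dividing by $A_k$ and using $k+1\le2k$ proves the second bound. ∎

**Remark 3.** The field $s$, inequality (11) and the lower bound on $A_k$ come from [4]. Inequality (10) takes the place of the estimate functions of that paper. It relies on the positive homogeneity of $\sigma$.

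**Remark 4.** The images $f^{(k)}$ need not be feasible. For example, if $\|f_0\|_{\rm TV}>\tau$ and $u^{(0)}=0$, then $f^{(1)}\to f_0$ as $\mu\to0$. The primal objective used in the preprint [2] includes the indicator function of the constraint, and is infinite at such points. The proofs there also take maxima over the domain of $\sigma$, which is all of $\mathcal U$. Neither difficulty arises with the energy $E_k$.

## V. Inverse Problems

Let $\Phi\ne0$ be a linear operator from $\mathbb R^N$ to $\mathbb R^P$, let $y\in\mathbb R^P$, and put $\mathcal C=\{g:\|g\|_{\rm TV}\le\tau\}$. Projected gradient descent for minimizing $\|\Phi g-y\|^2$ over $\mathcal C$ reads

$$g^{(k+1)}=\operatorname{Proj}_{\mathcal C}\big(g^{(k)}+\nu\Phi^*(y-\Phi g^{(k)})\big). \tag{14}$$

The next statement contains [2, Theorem 3]. As in that theorem, the projections are exact.

**Theorem 3.** *If $0<\nu<2/\|\Phi\|^2$, the iterates (14) converge to a minimizer, and the objective gap is $o(1/k)$.*

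*Proof:* The set $\mathcal C$ is the sum of the line of constant images and a compact set. Hence $\Phi\mathcal C$ is closed, and a minimizer $g^\star$ exists. After discarding one iterate, we may assume $g^{(0)}\in\mathcal C$. Put $r=\Phi^*(\Phi g^\star-y)$ and redefine

$$h(g)=\langle r,g-g^\star\rangle,\qquad h_k=h(g^{(k)}),\qquad e_k=g^{(k)}-g^\star,\qquad x_k=\Phi e_k.$$

By optimality, $h\ge0$ on $\mathcal C$. Expanding the square shows that $E_k=\|x_k\|^2+2h_k$ is the objective gap.

Let $\nu p$ be the argument of the projection in (14) minus its value, so that $\langle p,g^{(k+1)}-g\rangle\ge0$ for all $g\in\mathcal C$. Then $q=p+r$ satisfies

$$e_{k+1}+\nu q=e_k-\nu\Phi^*x_k,\qquad\langle q,g^{(k+1)}-g\rangle\ge h_{k+1}-h(g)\quad(g\in\mathcal C).$$

Taking $g=g^\star$ and $g=g^{(k)}$ gives the two properties of $q$ used for Theorem 1. Therefore (7) and (8) hold with $\nabla,\mu,8$ replaced by $\Phi^*,\nu,\|\Phi\|^2$, and $E_k=o(1/k)$.

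By (7), the distance from $g^{(k)}$ to any minimizer is nonincreasing. The sequence thus has a cluster point, which is a minimizer because $E_k\to0$. The distance to this point is nonincreasing and tends to zero along a subsequence, so the whole sequence converges. ∎

## Conclusion

The forward-backward rate for total variation projection follows, for all $0<\mu<1/4$, from two expansions of the error equation (6). The simplification is to leave the two parts of the dual gap at consecutive iterates until they are summed. The same energy gives the multi-step rate once the accumulated proximal step is viewed as a shortest-vector problem. The proofs of Theorems 1 and 2 use nothing about the discrete gradient beyond its linearity and the norm bound (3).
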